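# Learning Sparse Representations for a Greedy Second Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage submodular maximization asks for a small ground set that contains a good $k$-element solution for each of many tasks. In applications these solutions are extracted by the greedy algorithm, which may fail to find them. We ask what fraction of the two-stage optimum can be guaranteed when the second stage is greedy. Multiplying the known guarantees for the two stages gives $0.273$ in general and $(1-1/e)^2\approx 0.400$ for large $k$. We give a polynomial-time algorithm whose ratio is $0.47$ for every $k$ and approaches $(1-1/e)^2+1/e^2\approx 0.535$ as $k$ grows. We also prove that polynomially many value queries cannot achieve $0.612$, even for large $k$, where an optimal second stage permits $1-1/e$. Finally, we show that local search with greedy evaluations has no constant guarantee. With exact evaluations and a ground set budget $\ell$, its locality gap is exactly $1/(3-1/k-k/\ell)$, which corrects a published bound of $1/2$.

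## 1. Introduction

We study how to reduce a data set that will later be searched greedily. Suppose a curator keeps $\ell$ articles from a large corpus. Each reader then assembles a summary of $k$ of them, always taking the article that adds the most to what she already has. Which articles should the curator keep?

If readers choose optimally, this is the *two-stage submodular maximization* problem of Balkanski, Krause, Mirzasoleiman and Singer (2016). Choosing optimally is NP-hard, so their experiments use a second objective, $\hat F$, in which every reader is greedy. They observe that their guarantees do not cover this substitution. The same objective arises when a reduced ground set is learned from training tasks in order to speed up the greedy algorithm on new ones (Stan et al., 2017).

The objective $\hat F$ is not even monotone, since an article kept for one reader can mislead another. The only guarantees we know of multiply a ratio for the first stage by the ratio of the greedy algorithm. We show that this product is too pessimistic, but that greedy readers do have a cost. All ratios below are measured against the optimum with *optimal* readers.

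- **Continuous optimization.** We sample the ground set from a fractional solution and analyze the greedy algorithm directly on the sample. The ratio is $0.47$ for every $k$ and approaches $(1-1/e)^2+1/e^2$ for large $k$. The main idea is to reveal the sample in the order in which the greedy algorithm inspects it. The value of the elements that turn out to be missing can then be charged to the value of those that are found.

- **Local search.** The heuristic used in the experiments of Balkanski et al. can have ratio $O(k/\ell)$. With exact evaluations, we determine the worst local optimum for all $k$ and $\ell$. The guarantee of $1/2$ stated for their local search fails for every $k\ge2$.

- **Hardness.** A ground set on which greedy readers obtain a $1-1/e$ fraction of the optimum always exists. Finding one on which they obtain $0.612$ requires superpolynomially many queries, even when $k\to\infty$.

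## 2. Two-Stage Maximization with a Greedy Second Stage

Let $f_1,\dots,f_m$ be normalized monotone submodular functions, called *tasks*, on a set $N$ of $n$ elements. They are given by value oracles, and $1\le k\le\ell\le n$. We write $f(a\mid A)=f(A+a)-f(A)$.

On a set $S$, the greedy algorithm repeatedly takes a remaining element of $S$ with the largest marginal value, breaking ties by a fixed order. Running it until $S$ is exhausted gives the *greedy ordering* of $S$. Let $G_j(S)$ consist of the first $\min\{k,|S|\}$ elements of this ordering for $f_j$. Define
$$F(S)=\sum_{j=1}^m\max_{T\subseteq S,\,|T|\le k}f_j(T),\qquad \hat F(S)=\sum_{j=1}^m f_j(G_j(S)),\qquad \mathrm{OPT}=\max_{|S|\le \ell}F(S).$$
An algorithm has *end-to-end ratio* $c$ if it returns a set $S$ with $|S|\le\ell$ and $\mathbf E[\hat F(S)]\ge c\cdot\mathrm{OPT}$.

### 2.1. Warm up: composing the two stages

The greedy guarantee of Nemhauser et al. (1978) gives $(1-1/e)F\le\hat F\le F$. An $\alpha$-approximation for $F$ therefore has end-to-end ratio $(1-1/e)\alpha$. Stan et al. (2017) obtain $\alpha=(1-e^{-2})/2\approx0.432$ for all $k$, which yields $0.273$. Balkanski et al. (2016) obtain $\alpha\to1-1/e$ as $k\to\infty$, which yields $(1-1/e)^2$.

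*Must the losses of the two stages multiply, or can the first stage prepare for a greedy second stage?*

## 3. Continuous Optimization

Set
$$c^\star=\Big(1-\frac1e\Big)^2+\frac1{e^2}=0.5349\ldots,\qquad \epsilon_k=\frac{2+2\sqrt{k\ln k}}{k},\qquad c_k=\max\Big\{0.472,\ \frac{c^\star}{1+\epsilon_k}\Big\}.$$
In this section we obtain an end-to-end ratio arbitrarily close to $c_k$. We first analyze a single task on a random ground set. We then compute one distribution that serves all tasks.

**The relaxation.** Fix a task $f$ with greedy solution $G(\cdot)$. Fix vectors $0\le y\le x$ in $\mathbb R^N$ with $\sum_a y_a\le k$. Here $x$ is a fractional ground set and $y$ is a fractional solution inside it. For $A\subseteq N$, let
$$L(y;A)=f(A)+\sum_{a\in N}y_a\,f(a\mid A).$$
If $y$ is the indicator vector of $T$, then $L(y;A)\ge f(T)$ for every $A$. The minimum over all $A$ is a classical relaxation of $f$ (Wolsey, 1982; Calinescu et al., 2007). We only minimize over sets produced by the following experiment.

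**Trials.** A *trial* makes two independent draws.

1. It draws a set $R$ that contains each $a$ independently with probability $1-e^{-x_a}$. It *tests* all prefixes of the greedy ordering of $R$, including $\emptyset$.
2. It gives each $a$ an independent exponential arrival time of rate $y_a$. For $t\in[0,1]$, it tests the set $Q_t$ of elements that arrive by time $t$.

Let $\Lambda\ge0$ be the minimum of $L(y;A)$ over the $O(n)$ tested sets. Fix $v\ge0$ and put
$$\delta=\mathbf P(\Lambda<v),\qquad W=\mathbf E[f(G(R))].$$
We will show that $W\ge(c_k-\delta)v$.

The second draw is used only through the Poisson clock argument of Calinescu et al. (2007). The function $\phi(t)=\mathbf E[f(Q_t)]$ satisfies
$$\phi'(t)=\mathbf E[L(y;Q_t)]-\phi(t)\ge(1-\delta)v-\phi(t).$$
Since $\phi(0)=0$, it follows that
$$\mathbf E[f(Q_1)]\ge(1-1/e)(1-\delta)v.\tag{1}$$

**Revealing the sample.** Give each element $a$ a segment of length $x_a$, and *mark* an initial part of length $y_a$. Add a worthless dummy element whose segment is a half-line, and mark enough of it to make the total marked length $k$. Place independent unit-rate Poisson processes on the segments. We take $R$ to be the set of real elements whose segments contain a point. The set of real elements with a point in their marked part is distributed as $Q_1$.

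We scan the segments at unit speed while maintaining a set $A_t$, with $A_0=\emptyset$. Among the elements with unscanned length, we always advance along one of largest marginal value with respect to $A_t$, using the greedy tie-breaking order. Call this marginal value $g(t)$. When the scan hits a point, its element is added to $A_t$ if its marginal value is positive.

When an element is added, every element that the greedy algorithm would prefer has been fully scanned and is absent from $R$. Hence $A_t$ is always a prefix of the greedy ordering. The function $g$ is non-increasing by submodularity. Once it is zero, no element of $R$ can add value.

Let $\theta(t)\in\{0,1\}$ indicate that the scan is in a marked part, and define
$$V(t)=f(A_t),\qquad M(t)=\int_0^t g,\qquad H(t)=\int_0^t\theta g,\qquad K(t)=k-\int_0^t\theta.$$
Thus $K(t)\ge k-t$ is the unscanned marked length.

The scan depends only on the past, so at any stopping time the unscanned parts carry fresh Poisson processes. In particular, the hit times $\tau_1<\tau_2<\cdots$ form a unit-rate Poisson process. At time $\tau_i$ the value $V$ jumps by $g_i=g(\tau_i-)$, and therefore $V-M$ is a martingale. As $g$ is bounded, optional stopping applies to bounded stopping times and to $\tau_k$. This gives
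$$W=\mathbf E[V(\tau_k)]=\mathbf E[M(\tau_k)].\tag{2}$$

**Lemma 3.1.** *At every time $t$,*
$$\Lambda\le V(t)+H(t)+K(t)g(t)\le V(t)+M(t)+(k-t)g(t).\tag{3}$$
*For every bounded stopping time $\sigma$,*
$$\mathbf E[f(Q_1)]\le \mathbf E[V(\sigma)+K(\sigma)g(\sigma)].\tag{4}$$

*Proof.* The set $A_t$ is tested, so $\Lambda\le L(y;A_t)$. The sum $\sum_a y_af(a\mid A_t)$ is the integral of the current marginal values over all marked parts. The scanned parts contribute at most $H(t)$, because marginal values only decrease. The unscanned parts contribute at most $K(t)g(t)$. This proves the first inequality in (3).

The scanned unmarked length is $t-k+K(t)$. Since $g$ is non-increasing, $M(t)-H(t)\ge(t-k+K(t))g(t)$, which proves the second inequality.

For (4), add to $A_\sigma$ the elements of all marked points. Scanned points add no value. Each unscanned point adds at most $g(\sigma)$, and the conditional expected number of such points is $K(\sigma)$. □

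**A bound for every $k$.** At time $k$, inequality (3) reads $V+M\ge\Lambda$, and the two terms have the same expectation. This would give a ratio of $1/2$ if the greedy algorithm never finished before time $k$. The next lemma accounts for finishing early.

**Lemma 3.2.** $W\ge(0.472-\delta)v$.

*Proof.* Let $Z=V(\tau_k)+M(\tau_k)$. If $\tau_k>k$, then (3) at time $k$ gives $Z\ge\Lambda$. Otherwise, (3) just before $\tau_k$ gives
$$\Lambda\le Z+(k-1-\tau_k)g_k.$$
Since $g$ is non-increasing, we also have $Z\ge(k+\tau_k)g_k$. In all cases, therefore,
$$Z\ge\Lambda\Big(1-\frac{(k-1-\tau_k)_+}{2k-1}\Big).$$
By (2),
$$2W\ge v\Big(1-\delta-\frac{\mathbf E[(k-1-\tau_k)_+]}{2k-1}\Big).$$
The last fraction is at most $0.056$ for every $k$. This calculation is deferred to Appendix A. □

**A bound for large $k$.** The previous proof is weakest when the greedy algorithm takes only marked points. In that case it collects nearly all of $Q_1$, and (4) is strong. We exploit this by averaging (3) and (4) over a family of stopping times.

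**Lemma 3.3.** $\mathbf E[M(k)]\ge c^\star(1-\delta)v$.

*Proof.* For $s\in(0,1)$, the function $t\mapsto k-t-sK(t)$ is strictly decreasing, positive at $0$, and non-positive at $k$. Its zero $\sigma_s\le k$ is a stopping time. By (1), Lemma 3.1 and optional stopping,
$$\begin{aligned}(1-\delta)v&\le\mathbf E[(M+H+Kg)(\sigma_s)],\\ (1-1/e)(1-\delta)v&\le\mathbf E[(M+Kg)(\sigma_s)].\end{aligned}$$
Multiply the first inequality by $(1-s)e^{-s}$ and the second by $se^{-s}$. Add them and integrate over $s\in(0,1)$. The weights integrate to $1/e$ and $1-2/e$, so the left side becomes $c^\star(1-\delta)v$.

We evaluate the right side on each sample path. For $t<k$, let $\rho(t)=(k-t)/K(t)\in(0,1]$. Then $t<\sigma_s$ exactly when $s<\rho(t)$. Exchanging the order of integration gives
$$\int_0^1e^{-s}M(\sigma_s)\,ds=\int_0^k g\,(1-e^{-\rho})\,dt,$$
$$\int_0^1(1-s)e^{-s}H(\sigma_s)\,ds=\int_0^k g\,\theta\rho\, e^{-\rho}\,dt.$$
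We also have
$$\int_0^1e^{-s}(Kg)(\sigma_s)\,ds=\int_0^k g\,(1-\theta\rho)\,e^{-\rho}\,dt.$$
Indeed, if $K(k)>0$, then $\rho$ decreases from $1$ to $0$ with $\rho'=-(1-\theta\rho)/K$, and we substitute $s=\rho(t)$. If $K(k)=0$, then $\theta=\rho=1$ almost everywhere on $[0,k)$ and $\sigma_s=k$, so both sides vanish.

The three integrands on the right sum to $g$. The total is therefore exactly $M(k)$. □

**Theorem 3.4.** *For every monotone submodular task, every $0\le y\le x$ with $\sum_ay_a\le k$, and every $v\ge0$,*
$$\mathbf E[f(G(R))]\ge\big(c_k-\mathbf P(\Lambda<v)\big)\,v.$$

*Proof.* Lemma 3.2 covers $k=1$. For $k\ge2$, by Lemmas 3.2 and 3.3 it suffices to show that $\mathbf E[M(k)]\le(1+\epsilon_k)W$. We have
$$M(k)\le M(\tau_k)+(k-\tau_k)_+\,g_k.$$
Let $b=2\sqrt{k\ln k}$, and let $\mathcal E$ be the event $\tau_k-\tau_1\le k-1-b$. This event is independent of $g_1$. The Chernoff bound for a sum of exponential variables gives $\mathbf P(\mathcal E)\le e^{-b^2/(2k)}=k^{-2}$.

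Outside $\mathcal E$, the last term is at most $(1+b)V(\tau_k)/k$. On $\mathcal E$, it is at most $kg_1$. Since $\mathbf E[g_1]\le W$, its expectation is at most $(2+b)W/k=\epsilon_kW$. Now apply (2). □

**Finding the fractional solution.** Fix $\epsilon\in(0,1/10)$. Let $P$ be the polytope of points $z=(x,y_1,\dots,y_m)$ satisfying
$$0\le y_j\le x\le\mathbf 1,\qquad\sum_a x_a\le(1-\epsilon)\ell,\qquad\sum_a y_{ja}\le k\qquad\text{for all }j.$$
Write $L_j$ for the function $L$ of task $j$. Let $d=n(m+1)$ and $B=\max_{a,j}f_j(\{a\})$. We may assume $B>0$, and clearly $B\le\mathrm{OPT}$.

Algorithm 1 uses trials to generate linear functions, and runs online gradient ascent (Zinkevich, 2003) on them.

> **Algorithm 1** SAMPLE-AND-TEST
>
> 1. Set $I=\lceil d^2/\epsilon^2\rceil$, $r=\lceil\epsilon^{-1}\ln(mI/\epsilon)\rceil$ and $z^1=0$.
> 2. For $i=1,\dots,I$:
>    - For each $j$, run $r$ trials for $f_j$ at $(x^i,y_j^i)$. Let $A_j^i$ be a tested set that minimizes $L_j(y_j^i;\cdot)$.
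>    - Define the affine function $\psi_i(z)=\sum_jL_j(y_j;A_j^i)$.
>    - Let $z^{i+1}$ be the Euclidean projection of $z^i+\nabla\psi_i/(B\sqrt I)$ onto $P$.
> 3. Choose a round $i$ that maximizes $\psi_i(z^i)$, and draw a fresh set $R$ from $x^i$.
> 4. Return $R$ if $|R|\le\ell$, and $\emptyset$ otherwise.

**Theorem 3.5.** *For every fixed $\epsilon>0$, there is a randomized algorithm that runs in time polynomial in $n$ and $m$ and has end-to-end ratio $c_k-5\epsilon$ for all $k$ and $\ell$.*

*Proof.* If $\ell e^{-\epsilon^2\ell/2}>\epsilon$, then $\ell$ is bounded by a function of $\epsilon$. In this case we maximize $\hat F$ by enumeration and obtain the ratio $1-1/e$. Otherwise we run Algorithm 1.

*Some round has a large value.* Let $z^\star\in P$ be $1-\epsilon$ times the indicator vector of an optimal ground set and its optimal second-stage solutions. Then $\psi_i(z^\star)\ge(1-\epsilon)\mathrm{OPT}$ in every round. Since $\|\nabla\psi_i\|^2\le B^2d$,
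$$\|z^{i+1}-z^\star\|^2\le\|z^i-z^\star\|^2-\frac{2\big(\psi_i(z^\star)-\psi_i(z^i)\big)}{B\sqrt I}+\frac dI.$$
Sum over $i$ and use $\|z^1-z^\star\|^2\le d$. The average of $\psi_i(z^\star)-\psi_i(z^i)$ is then at most $Bd/\sqrt I\le\epsilon\,\mathrm{OPT}$. The chosen round therefore has $\psi_i(z^i)\ge(1-2\epsilon)\mathrm{OPT}$.

*The trials certify this value.* Given $z^i$, let $v_j^i$ be the smallest $v$ for which a trial of task $j$ has $\mathbf P(\Lambda\le v)\ge\epsilon$. Then $\mathbf P(\Lambda<v_j^i)\le\epsilon$. The minimum over $r$ trials exceeds $v_j^i$ with probability at most $e^{-\epsilon r}$. With probability at least $1-\epsilon$, this happens for no pair $(i,j)$.

In that event, the chosen round has $\sum_jv_j^i\ge(1-2\epsilon)\mathrm{OPT}$. By Theorem 3.4, the fresh sample satisfies
$$\mathbf E[\hat F(R)]\ge(c_k-\epsilon)(1-2\epsilon)\mathrm{OPT}.$$

*Discarding large samples costs little.* For any task, $f(G(R))\le kg_1\le\ell g_1$. Given the scan up to its first hit, the number of other points on real segments is dominated by a Poisson variable of mean $(1-\epsilon)\ell$. This number reaches $\ell$ with probability at most $e^{-\epsilon^2\ell/2}$. Hence
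$$\mathbf E\big[f(G(R))\mathbf 1_{|R|>\ell}\big]\le\ell e^{-\epsilon^2\ell/2}\,\mathbf E[g_1]\le\epsilon\,\mathbf E[f(G(R))].$$
The overall ratio is at least $(1-\epsilon)^2(1-2\epsilon)(c_k-\epsilon)\ge c_k-5\epsilon$. □

### 3.1. Unseen tasks

The second stage needs nothing from the first except the set $S$, so the guarantee transfers to new tasks. Suppose the tasks are independent samples from a distribution over functions with values in $[0,1]$. As in Stan et al. (2017), apply Hoeffding's inequality and a union bound over all sets of size at most $\ell$. With $m=O(\epsilon^{-2}(\ell\log n+\log(1/\epsilon)))$ samples, both $F/m$ and $\hat F/m$ are uniformly within $\epsilon$ of their expectations, with probability at least $1-\epsilon$.

Running the greedy algorithm on $S$ for a fresh task then obtains, in expectation, a $c_k$ fraction of the population two-stage optimum, up to an additive $O(\epsilon)$.

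## 4. Local Search

We now explain why we do not use local search. A set $S$ of size $\ell$ is a *local optimum* of an objective if no exchange of one element increases that objective.

**Greedy evaluations.** The experiments of Balkanski et al. (2016) build $S$ greedily with respect to $\hat F$, and then perform exchanges evaluated with $\hat F$. A single task that is easily misled can block this procedure.

**Claim 4.1.** *For all $2\le k\le\ell$, there is an instance with weighted coverage functions on which the greedy initialization is a local optimum of $\hat F$ of value $3k$, while $\max_{|S|\le\ell}\hat F(S)\ge\ell/3$.*

*Proof.* The elements are $a_1,\dots,a_k$, $o_1,\dots,o_\ell$, and $\ell-k$ worthless elements. Each $a_i$ has a private task worth $2$, and each $o_i$ has a private task worth $1/3$. In one further task, the $a_i$ cover disjoint sets of weight $1$. In that task all the $o_i$ cover the same set, which consists of a fraction $\gamma=1.2/k$ of the set of each $a_i$.

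In each of the first $k$ steps, an $a_i$ gains $3$ and an $o_i$ gains at most $1.2+1/3$. So all the $a_i$ are chosen.

If an $o_i$ now enters, the last task takes it first. The value of that task falls from $k$ to $k-1+\gamma$, a loss of at least $0.4>1/3$. The initialization therefore fills the remaining places with worthless elements, and no exchange improves it. Its value is $3k$, while $\hat F(\{o_1,\dots,o_\ell\})\ge\ell/3$. □

**Exact evaluations.** With $F$ in place of $\hat F$, local optima are within a constant factor of the optimum. The exact factor is as follows.

**Theorem 4.2.** *Every local optimum $S$ of $F$ satisfies*
$$F(S)\ge\frac{\mathrm{OPT}}{3-1/k-k/\ell}.$$
*For all $k\le\ell$, equality holds on an instance with weighted coverage functions.*

*Proof.* Let $O$ be an optimal set of size $\ell$. Draw $a\in S$ and $o\in O$ independently and uniformly. Fix a task $f$, and let $T\subseteq S$ and $T'\subseteq O$ be its best $k$-element subsets.

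We build a solution inside $S-a+o$ as follows. If $a\in T$, delete $a$ from $T$. If $a\notin T$ and $o\in T'$, delete a uniformly random element of $T$. Finally, insert $o$ if $o\in T'$.

Any deleted element is uniform in $T$ and independent of $o$. By submodularity, a deletion alone leaves expected value at least $(1-1/k)f(T)$. A deletion followed by an insertion gives at least $f(T')/k+(1-1/k)^2f(T)$. The expected value of the solution is thus at least
$$\frac k\ell\Big[\frac{f(T')}k+\Big(1-\frac1k\Big)^2f(T)\Big]+\Big(1-\frac k\ell\Big)\Big(1-\frac1\ell\Big)f(T)=f(T)+\frac{f(T')-u\,f(T)}\ell,\tag{5}$$
where $u=3-1/k-k/\ell$. Summing over the tasks and using $F(S-a+o)\le F(S)$ proves the bound.

For tightness, take disjoint sets $S$ and $O$ of size $\ell$. Create one task for each pair of $k$-element sets $T\subseteq S$ and $T'\subseteq O$. The elements of $T$ cover the rows of a uniform $k\times k$ grid of total weight $1$. The elements of $T'$ cover its columns, and each also covers a private point of weight $(u-1)/k$. A set containing fractions $\alpha$ of $T$ and $\beta$ of $T'$ has value
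$$u\beta+\alpha(1-\beta).$$
Divide all tasks by their number, so that $F(S)=1$ and $F(O)=u$.

Since $u\ge2-1/k$, replacing one row by one column never decreases the value. The solution built above is therefore optimal after any single exchange, and (5) is its exact average value. Every exchange leaves $F$ equal to $1$, so $S$ is a local optimum. □

**The published bound.** Theorem 7.7 of Balkanski et al. (2016) states a ratio of $1/2-O(\epsilon)$ for a slightly different procedure. It starts from the best singleton together with arbitrary further elements. It stops when $(1-\epsilon)F(o\mid S)\le F(a\mid S-a)$ for all $a\in S$ and $o\notin S$.

Take the instance above with $u=3-1/k$. Then
$$F(o\mid S)=F(a\mid S-a)=1/\ell\qquad\text{for all }a\in S,\ o\in O.$$
Add one element with a private task worth $4/\ell$, and raise the budget by one. The new element is the best singleton, so together with $S$ it forms a valid starting set. The procedure stops immediately, with ratio at most $(1+4/\ell)/(3-1/k)$. As $\ell$ grows this tends to $k/(3k-1)$, which is at most $2/5$ for $k\ge2$.

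The step that fails in their proof is the inequality $\sum_{o\in O}F(o\mid S)\ge F(S\cup O)-F(S)$. Here its two sides are $1$ and $2-1/k$. Their continuous method does not use this inequality.

## 5. Hardness

We now show that the loss from a greedy second stage cannot be removed. The construction hides an optimal ground set in the manner of Nemhauser and Wolsey (1978) and Mirrokni et al. (2008). It adds decoys that attract the greedy algorithm once a scarce type of element has run out.

**Theorem 5.1.** *No randomized algorithm that makes polynomially many value queries has end-to-end ratio $0.612$. This holds even for $k=\lfloor n^{1/5}\rfloor$, $\ell=4k$ and $m=n^2$, and for every tie-breaking order.*

*Proof.* Let $n$ be a large prime and $N=\mathbb Z_n$. All $o(1)$ terms refer to $n\to\infty$.

**Types.** There is one task for each map $i\mapsto\alpha i+\beta$ with $\alpha,\beta\in\mathbb Z_n$. In that task, an element is *rare* if its image is among the first $\lfloor n\sqrt k/\ell\rfloor$ residues. It is *common* if its image is among the next $\lfloor n/4\rfloor$ residues. Otherwise it is a *decoy*.

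For a uniformly random task, the types of the elements are pairwise independent. Let $S$ be any set of size $s\ell$ with $s\le1$. By Chebyshev's inequality, for all but an $o(1)$ fraction of the tasks, $S$ contains $(s\pm o(1))\sqrt k$ rare elements and $(s\pm o(1))k$ common elements. We call these tasks *typical* for $S$. The error terms are uniform in $S$.

**Functions.** Let $\eta=10^{-3}$, $\zeta=0.208$ and $h=1-(e-1)\zeta=0.6425\ldots$. Define
$$\kappa(t)=\begin{cases}e^{-t}&t\le\eta,\\ e^{-\eta}(1+\eta-t)_+&t>\eta.\end{cases}$$
This function is convex and non-increasing. It satisfies $\kappa(t)\le e^{-t}$ and $\kappa(1)<\eta$.

Each task has two additive weight functions. The weight $p$ is $1/(2\sqrt k)$ on rare elements and $1/(2k)$ on common elements. The weight $p'$ is $1/k$ on common elements. All other weights are zero. Let $D$ be the task's set of decoys. For a hidden set $O\subseteq N$ and $w\in\{p,p'\}$, put
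$$u_w(A)=\max\big\{\eta,\ e^{-w(A\setminus O)}\,\kappa(w(A\cap O))\big\},\qquad q(A)=\zeta\big(e^{1-|A\cap D|/k}-1\big)_+.$$
The task is
$$f(A)=1-h\,u_p(A)-q(A)\,u_{p'}(A).$$

A convex function of a non-negative additive weight is supermodular. Non-negative, non-increasing supermodular functions are closed under products and under taking the maximum with a constant. Hence $f$ is monotone and submodular. Also $f(\emptyset)=0$ and $f\le1$.

Choose $O$ uniformly among the sets of size $\ell$. For a task that is typical for $O$, some subset of $O$ of size at most $k$ has weight at least $1-o(1)$ under both $p$ and $p'$. Its value is at least $1-\eta$. Thus
$$\mathrm{OPT}\ge(1-\eta-o(1))\,m.$$

**The set $O$ stays hidden.** Call the instance with $O=\emptyset$ the *null instance*. Fix a task, a query $A$, and $w\in\{p,p'\}$.

If $w(A)\ge\ln(1/\eta)$, then $u_w(A)=\eta$ for every $O$. Otherwise, $A$ has at most $14k$ elements of positive weight. In that case $u_w(A)$ differs from its null value only if at least $2\eta\sqrt k$ of these elements lie in $O$. This has probability at most
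$$(14k\ell/n)^{2\eta\sqrt k}\le n^{-\eta\sqrt k}.$$

Fix the random bits of the algorithm, and let $S$ be its output on the null instance. By a union bound over the queries of that run, it also outputs $S$ on the true instance with probability $1-o(1)$. Moreover, $S\cap O=\emptyset$ with probability at least $1-\ell^2/n=1-o(1)$. It therefore suffices to bound $\hat F(S)$ on the null instance.

**The greedy value.** Let $|S|=s\ell$, and fix a task that is typical for $S$. A subset of $S$ with $a\sqrt k$ rare elements, $bk$ common elements and $ck\le k$ decoys satisfies
$$1-f=h\,e^{-(a+b)/2}+\zeta(e^{1-c}-1)\,e^{-b}.\tag{6}$$

*Case $s\ge7/8$.* Rare elements have marginal value $\Omega(1/\sqrt k)$, and all others have marginal value $O(1/k)$. The greedy algorithm therefore takes all rare elements first, after which $a\ge7/8-o(1)$.

As long as $b=0$, a common element gains at most $(\frac h2e^{-a/2}+q)/k$, while a decoy gains $(\zeta+q)(1-e^{-1/k})$. Since $\frac h2e^{-7/16}<0.2075<\zeta$, the decoy is strictly better for large $n$. The set $S$ contains more than $k$ decoys, so no common element is ever taken. By (6),
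$$1-f\ge he^{-1/2}-o(1)>0.389.$$

*Case $s<7/8$.* Every $k$-element or smaller subset of $S$ has $a,b\le7/8+o(1)$ and $c\le1-b$. With $\omega=e^{-b/2}$, equation (6) gives
$$1-f\ge he^{-7/16}\,\omega+\zeta(1-\omega^2)-o(1).$$
This expression is concave in $\omega$, which lies in $[e^{-7/16}-o(1),\,1]$. At $\omega=1$ it exceeds $0.414-o(1)$, and at $\omega=e^{-7/16}$ it exceeds $0.3891-o(1)$. So again $1-f>0.389$.

In both cases a typical task obtains at most $0.611$. The expected ratio is therefore at most $0.611/0.999+o(1)<0.612$. □

## 6. Related Work

The two-stage model, the objective $\hat F$, and the idea of sampling a ground set from a two-level fractional solution are due to Balkanski et al. (2016). Stan et al. (2017) introduced Replacement Greedy and the distributional version of the problem. Later work treats streaming and distributed computation (Mitrovic et al., 2018), richer constraints (Yang et al., 2021), and non-monotone tasks (Tang, 2023). The guarantees in these papers concern optimal second-stage solutions, or solutions that the algorithm builds itself for the given tasks. Kuhnle (2026) studies pruning so that the reduced set contains good solutions. Our guarantee concerns the solution that the greedy algorithm actually returns. Even so, it exceeds the ratio $0.432$ that Replacement Greedy guarantees for $F$.

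The greedy algorithm on a random subset has been analyzed for distributed maximization (Barbosa et al., 2015; Mirrokni and Zadimoghaddam, 2015). There, solutions from several parts of a random partition are merged. Here, a single non-uniform sample must compete with a fractional solution. Comparing the value of probed elements with the value of the realized ones is a familiar device in stochastic probing (Gupta et al., 2017), and Lemma 3.2 is in that spirit. We are not aware of a precedent for the stopping-time identity in Lemma 3.3.

Generating constraints from attempts at rounding follows the round-or-cut approach of Carr et al. (2000). For $k=\ell$, Theorem 4.2 recovers the interchange bound $k/(2k-1)$ of Nemhauser et al. (1978).

## 7. Conclusions

We have shown that the losses of the two stages need not multiply when the second stage is greedy, and that some additional loss is unavoidable. For large $k$, the best end-to-end ratio achievable in polynomial time lies between $0.534$ and $0.612$, strictly between $(1-1/e)^2$ and $1-1/e$. We have not determined its exact value, nor whether $1/2$ is achievable for every $k$. Our results are worst-case guarantees, and we have not tested the algorithm experimentally.

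## Appendix

### A. The estimate used in Lemma 3.2

**Claim.** *For every $k\ge1$, the quantity $\Delta_k=\mathbf E[(k-1-\tau_k)_+]$ is at most $0.056\,(2k-1)$.*

*Proof.* Let $r=k-1$, and let $X$ be a Poisson variable of mean $r$. The expected time between $\tau_k$ and $r$ equals the expected number of hits in that interval. Hence $\Delta_k=\mathbf E[(X-k)_+]$. This gives
$$\Delta_1=0,\qquad\Delta_2=3e^{-1}-1<0.11,\qquad\Delta_3=9e^{-2}-1<0.22,\qquad\Delta_4=26.5\,e^{-3}-1<0.32,$$
which proves the claim for $k\le4$.

Now let $r\ge4$ and $p=\mathbf P(X=r)$. Stirling's formula gives $p\le0.4/\sqrt r$. A telescoping sum gives $\mathbf E[(X-r)_+]=rp$. A Poisson variable with integer mean $r$ has median $r$ (Choi, 1994), so $\mathbf P(X>r)\ge1/2-p$. Therefore
$$\Delta_k=rp-\mathbf P(X>r)\le(r+1)p-\tfrac12\le0.4\sqrt r-0.3.$$
This is at most $0.056\,(2r+1)$, because $0.112z^2-0.4z+0.356$ is positive at $z=2$ and increasing for $z\ge2$. □
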